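# A Short Proof of Uniqueness for Near-Field Phase Retrieval from a Single Hologram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propagation-based phase contrast imaging aims to recover the refraction and absorption of a specimen from the intensity of a diffracted X-ray beam. Maretzke has shown that one near-field diffraction pattern, known on any non-empty open set, determines every compactly supported complex-valued object. Both of his proofs rest on the growth theory of entire functions. In this work, the theorem is derived in full generality without that theory. The difference of two diffraction patterns is a sum of three terms. When one of them is brought into focus, it becomes compactly supported while the others become real-analytic, so the terms cannot cancel. The argument treats all dimensions at once and also covers the linearized problem.

## 1 Introduction

An X-ray detector records the modulus of a wave field and loses its phase. In the near-field regime, however, the wave scattered by the specimen interferes with the known incident beam, so that the recorded intensity is a *hologram* in the sense of Gabor [3]. One may therefore ask how many holograms are needed to identify an object that both refracts and absorbs.

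For compactly supported objects, Jonas and Louis [5] showed that two suffice. Maretzke proved that one is enough. This is the principal theoretical result of his thesis [6, Theorem 3.4.11], and it is restated as Theorem 2.3 below. The proof in [6] combines Hadamard factorization, the description of phase retrieval ambiguities by zero-flipping, and a minimum modulus theorem.

The journal version [7] contains a shorter proof, the simplest earlier one that we know of. It expands the difference of two holograms into three Gaussians whose coefficients are entire functions of order at most one. After a reduction to one variable, the coefficients are shown to vanish by comparing growth along a line in the complex plane [7, Lemma 6]. Independence statements of this kind go back to Borel [2]. The comparison requires a *lower* bound for entire functions, for which the minimum modulus theorem is again quoted from [1].

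We retain the three-term expansion of [7] and replace the growth comparison by a consideration of supports. The closest precedent for this is due to Maretzke and Hohage [8, § 3.1]. For the *linearized* problem with plane wave illumination and $L^2$-objects, they propagate the hologram until the twin-image is sharp and then discard it by restricting to the complement of its support. Two further ingredients are classical. Solutions of the free Schrödinger and heat equations with compactly supported initial data are analytic at positive times. Moreover, the quadratic term of a hologram is the Fourier transform of a compactly supported autocorrelation, as is exploited in speckle holography (see [6, § 3.4.3]). The contribution of the present work is the observation that these facts, with a suitable choice of the term to be focused, yield the full nonlinear theorem.

Section 2 formulates the problem and gives the proof, which is compared with its predecessors in Section 3. Appendix A states the four textbook facts (A1)–(A4) on which it relies.

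## 2 Analysis of the Problem

### 2.1 Abstract Formulation

Let $m\ge 1$. We denote the tempered distributions by $\mathscr S'(\mathbb R^m)$, those of compact support by $\mathscr S'_{\mathrm c}(\mathbb R^m)$, and the unitary Fourier transform by $\mathcal F$. For $\gamma\in\mathbb C$, set

$$
e_\gamma(\xi):=\exp(\gamma\,\xi^2),\qquad \xi^2=\xi_1^2+\dots+\xi_m^2,\qquad \xi\in\mathbb R^m .
$$

A specimen of bounded extent perturbs the incident beam by a compactly supported *contact image* $\psi$. Let $P_d$ be the unperturbed beam in the detector plane. In dimensionless coordinates, Fresnel propagation leads to the intensity [6, § 3.4.1]

$$
I=\big|\,P_d\,e_{-\mathrm i/2}+\mathcal F(e_{\mathrm i/2}\,\psi)\,\big|^2. \tag{2.1}
$$

**Problem 2.1 (Phase Retrieval from One Hologram).** *Given $P_d$ and the values of $I$ on a non-empty open set, determine $\psi\in\mathscr S'_{\mathrm c}(\mathbb R^m)$.*

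### 2.2 Preliminaries: Band-Limited Functions

Let

$$
\mathcal B:=\mathcal F\big(\mathscr S'_{\mathrm c}(\mathbb R^m)\big)
$$

be the vector space of *band-limited* functions. By (A1), its elements are real-analytic and polynomially bounded on $\mathbb R^m$. It is closed under multiplication by (A2), and under complex conjugation because $\overline{\mathcal F(u)}=\mathcal F\big(\overline{u(-\,\cdot)}\big)$.

The only auxiliary result that we need is the classical smoothing property mentioned in the introduction.

**Lemma 2.2 (Analyticity of Defocused Images).** *Let $f\in\mathcal B$ and $\gamma\in\mathbb C\setminus\{0\}$ with $\Re(\gamma)\le 0$. Then $\mathcal F^{-1}(f e_\gamma)$ is a real-analytic function on $\mathbb R^m$.*

**Proof:** Write $f=\mathcal F(u)$ with $u\in\mathscr S'_{\mathrm c}(\mathbb R^m)$ and put $\mu:=1/(4\gamma)$. By (A2) and (A3), $\mathcal F^{-1}(fe_\gamma)$ is a constant multiple of

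$$
(u*e_\mu)(x)=\big\langle u(y),\,\mathrm e^{\mu(x-y)^2}\big\rangle
=\mathrm e^{\mu x^2}\,\big\langle (e_\mu u)(y),\,\mathrm e^{-2\mu x\cdot y}\big\rangle .
$$

Since $e_\mu u$ has compact support, the right hand side is analytic in $x$ by (A1). $\square$

### 2.3 Uniqueness Results

**Theorem 2.3 (Uniqueness from a Single Hologram [6, 7]).** *Let $w\in\mathscr C^\infty(\mathbb R^m)$ have no zeros, let $\alpha\in\mathbb C\setminus\mathbb R$ and let $\check P\in\mathscr S'_{\mathrm c}(\mathbb R^m)\setminus\{0\}$. Then*

$$
F(\psi):=\big|\,\mathcal F(\check P)\,e_\alpha+\mathcal F(w\psi)\,\big|^2
$$

*defines an injective map $F:\mathscr S'_{\mathrm c}(\mathbb R^m)\to\mathscr C^\infty(\mathbb R^m)$. More precisely, if $F(\psi_1)=F(\psi_2)$ on a non-empty open set $U\subset\mathbb R^m$, then $\psi_1=\psi_2$.*

**Proof:** For any $\psi_1,\psi_2\in\mathscr S'_{\mathrm c}(\mathbb R^m)$, the functions $p:=\mathcal F(\check P)$ and $b_j:=\mathcal F(w\psi_j)$ belong to $\mathcal B$. Hence $F(\psi_j)=|p\,e_\alpha+b_j|^2$ is real-analytic, and in particular smooth. If $F(\psi_1)=F(\psi_2)$ on $U$, then (A4) gives, on all of $\mathbb R^m$,

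$$
0=F(\psi_1)-F(\psi_2)
=\underbrace{p\,\overline{(b_1-b_2)}}_{=:f_\alpha}\;e_\alpha
+\underbrace{\overline p\,(b_1-b_2)}_{=:f_{\overline\alpha}}\;e_{\overline\alpha}
+\underbrace{\big(|b_1|^2-|b_2|^2\big)}_{=:f_0}\;e_0 . \tag{2.2}
$$

The three coefficients lie in $\mathcal B$. The three exponents $\alpha,\overline\alpha,0$ are distinct because $\alpha\notin\mathbb R$.

Let $\Gamma$ be the set of those $\gamma\in\{\alpha,\overline\alpha,0\}$ for which $f_\gamma\not\equiv0$. Suppose that $\Gamma\ne\emptyset$ and choose $\sigma\in\Gamma$ with maximal real part. Dividing (2.2) by $e_\sigma$ yields

$$
f_\sigma=-\sum_{\gamma\in\Gamma\setminus\{\sigma\}}f_\gamma\,e_{\gamma-\sigma},
\qquad\text{where }\ \gamma-\sigma\neq0\ \text{ and }\ \Re(\gamma-\sigma)\le0 . \tag{2.3}
$$

Every term in (2.3) is polynomially bounded, so we may apply $\mathcal F^{-1}$. By Lemma 2.2, it follows that $\mathcal F^{-1}(f_\sigma)$ is real-analytic. It also has compact support, since $f_\sigma\in\mathcal B$. By (A4) it is therefore zero, contradicting $\sigma\in\Gamma$.

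Thus $\Gamma=\emptyset$, and in particular $\overline p\,(b_1-b_2)\equiv0$. The open set $\{p\ne0\}$ is non-empty because $\check P\neq0$. On this set $b_1=b_2$, so that $b_1=b_2$ everywhere by (A4). Hence $w\psi_1=w\psi_2$, and multiplication by the smooth function $1/w$ gives $\psi_1=\psi_2$. $\square$

The nonlinearity enters the proof only through the fact that $f_0$ is band-limited. Replacing $f_0$ by zero in (2.2) therefore proves the same statement for the weak object model

$$
F_{\mathrm{lin}}(\psi):=F(\psi)-|\mathcal F(w\psi)|^2,
$$

which is the additional assertion of [7, Theorem 1]. The hypothesis $\alpha\notin\mathbb R$ cannot be dropped: for real $\alpha$, the two objects $\psi=\pm\mathrm i\check P/w$ both produce the intensity $|p|^2(e_{2\alpha}+1)$.

As in [6], the answer to the imaging problem follows by a choice of parameters.

**Corollary 2.4 (Plane Waves and Gaussian Beams [6, 7]).** *Let $P_d=c\,e_{\alpha_0}$ with $c\in\mathbb C\setminus\{0\}$ and $\Im(\alpha_0)\ne\frac12$. Then Problem 2.1 has at most one solution. This includes plane waves ($\alpha_0=0$) and Gaussian beams with $\Re(\alpha_0)<0$ and $\Im(\alpha_0)\le0$.*

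**Proof:** The intensity (2.1) equals $F(\psi)$ for $w=e_{\mathrm i/2}$, $\check P=(2\pi)^{m/2}c\,\delta_0$ and $\alpha=\alpha_0-\mathrm i/2\notin\mathbb R$. $\square$

## 3 Summary and Conclusions

We have obtained the near-field uniqueness theorem of [6] for all dimensions, all non-real $\alpha$ and all compactly supported distributions. Like both earlier proofs, the argument uses the analyticity of band-limited functions and the identity theorem. The further tools compare as follows.

| Proof | Further tools |
|---|---|
| Thesis [6] | Paley–Wiener growth bound, Hadamard factorization, order of canonical products, zero-flipping, minimum modulus theorem, growth comparison in $\mathbb C$, reduction to $m=1$ |
| Journal version [7] | Paley–Wiener growth bound, minimum modulus theorem, growth comparison in $\mathbb C$, reduction to $m=1$ |
| Section 2 | Convolution theorem, Gaussian integral |

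The proof also has a direct optical meaning. For plane wave illumination, the terms in (2.2) belong to the twin-image, the image and the autocorrelation of the object. These come into focus in three different planes, and dividing by $e_\sigma$ before applying $\mathcal F^{-1}$ selects one of them. In that plane the focused term occupies a bounded region. The sum of the defocused terms is analytic, so it cannot be confined to that region unless it vanishes.

## A Mathematical Background

We use the convention $\mathcal F(f)(\xi)=(2\pi)^{-m/2}\int_{\mathbb R^m}\mathrm e^{-\mathrm i\xi\cdot x}f(x)\,\mathrm dx$, extended to a bijection of $\mathscr S'(\mathbb R^m)$. The bracket $\langle u(y),\phi(y)\rangle$ denotes the action of a distribution $u$ on a smooth function $\phi$.

**(A1) Fourier–Laplace Transform [4, Theorem 7.1.14].** For $u\in\mathscr S'_{\mathrm c}(\mathbb R^m)$, the function $z\mapsto\langle u(y),\mathrm e^{z\cdot y}\rangle$ is holomorphic on $\mathbb C^m$, as one sees by differentiating under the bracket. Moreover,

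$$
\mathcal F(u)(\xi)=(2\pi)^{-m/2}\langle u(y),\mathrm e^{-\mathrm i\xi\cdot y}\rangle .
$$

This function is polynomially bounded on $\mathbb R^m$ because $u$ has finite order.

**(A2) Convolution Theorem [4, Chapter IV and Theorem 7.1.15].** For $u\in\mathscr S'_{\mathrm c}(\mathbb R^m)$ and $v\in\mathscr S'(\mathbb R^m)$, one has $u*v\in\mathscr S'(\mathbb R^m)$ and

$$
\mathcal F(u*v)=(2\pi)^{m/2}\,\mathcal F(u)\,\mathcal F(v).
$$

If $v$ has compact support, so does $u*v$. If $v$ is smooth, then $(u*v)(x)=\langle u(y),v(x-y)\rangle$.

**(A3) Gaussian Integral [4, Theorem 7.6.1].** For $\gamma\ne0$ with $\Re(\gamma)\le0$,

$$
\mathcal F^{-1}(e_\gamma)=(-2\gamma)^{-m/2}\,e_{1/(4\gamma)},
$$

with the principal branch of the power. For $\Re(\gamma)<0$ this is the usual Gaussian integral. For $\Re(\gamma)=0$, apply it to $\gamma-\varepsilon$ and let $\varepsilon\downarrow0$. Both Gaussians are bounded by one and converge pointwise, hence in $\mathscr S'(\mathbb R^m)$.

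**(A4) Identity Theorem.** A real-analytic function $\mathbb R^m\to\mathbb C$ that vanishes on a non-empty open set vanishes identically. In particular, the only real-analytic function with compact support is zero.
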